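# The Price of Forgetting Curvature in Regularization-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual linear regression, generalized $\ell_2$-regularization matches joint training by remembering the covariances of old tasks. We determine how much accuracy is lost without that memory. For $T$ commuting tasks with condition numbers at most $\kappa$, the optimal worst-case ratio to the error of joint training is
$$\frac{\kappa^{1-1/T}}{\min\{T,\ln\kappa\}^2}$$
up to universal constants. We also find the leading constant when $T$ and $\kappa$ both grow. The lower bound covers every spectral regularizer tuned in hindsight, and every matrix regularizer that sees all future designs but no past eigenvectors. For optimally tuned continual ridge regression, the worst ratio over all $T$ is $(1+o(1))\kappa/(4\ln\kappa)$. If accuracy is required after every task, a simple ridge schedule is optimal among spectral regularizers, with ratio of order $\kappa^{1-1/T}$. Finally, we show that a published two-dimensional lower bound for continual ridge regression fails, and we give a sharp replacement.

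## 1 Introduction

A continual learner fits a sequence of tasks without returning to earlier data. Regularization-based methods do this by penalizing movement away from the current parameter. Some, such as elastic weight consolidation (Kirkpatrick et al., 2017), shape the penalty with the curvature of old tasks. Others, such as ridge regularization and early stopping, store no curvature.

Zhao et al. (2024) compared these approaches for linear regression with a shared parameter and commuting covariances. They showed that generalized $\ell_2$-regularization (GR), with a weight matrix built from old covariances, attains the error of the oracle that pools all data. They also argued that continual ridge regression (CRR) can be arbitrarily worse, because one scalar cannot adapt to information that varies across directions.

That comparison leaves the size of the gap open. It also leaves open whether a better regularizer could reach the oracle rate without old covariances. We answer both questions in terms of the number of tasks $T$ and a bound $\kappa$ on the condition number of each task. Our contributions are as follows.

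- We show that the optimal ratio to the oracle without old covariances has order $\kappa^{1-1/T}/\min\{T,\ln\kappa\}^2$. With no limit on $T$ it is $(1+o(1))\kappa/\ln^2\kappa$ (Theorem 4.1 and Corollary 4.2).
- We show that the corresponding ratio for optimally tuned CRR is $(1+o(1))\kappa/(4\ln\kappa)$ (Theorem 4.3).
- We give a ridge schedule whose ratio is at most $\kappa^{1-1/T}$ after every task. No spectral regularizer improves this guarantee by more than a factor of 40 (Theorem 4.4).
- We show that tuned CRR is within a factor of 8 of GR on the family that Zhao et al. (2024) use to separate them. Their qualitative conclusion survives: for two tasks in the plane, the worst ratio has order $\kappa^{1/3}$. In the same setting, early stopping has ratio at most 6 (Theorems 3.1, 3.2 and 5.1).

### 1.1 Related Work

**Regularization in continual learning.** Besides Zhao et al. (2024), the closest work is Li et al. (2023). They give two tasks on which ridge regularization of any strength has excess prediction risk $\Omega(1)$, while joint training has risk $O(1/n)$. The condition number in their example is $n^2$, so the lower bound $\sqrt\kappa$ for two-task ridge is essentially theirs. We obtain the exponent for every $T$, extend it beyond ridge, and prove matching upper bounds.

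Li et al. (2025) relate the rank of the regularizer to the risk for two tasks. Levinstein et al. (2025) use increasing regularization for noiseless tasks in random order. Karpel et al. (2026) and Karpel and Soudry (2026) find the best fixed penalty and step size for isotropic random designs. The latter also separate scalar from diagonal penalties, using a penalty that knows the support of a sparse parameter.

**Inexact weights and step sizes.** The cost of averaging with inexact weights goes back to Tukey (1948). By the Kantorovich inequality, a fixed weighted average of the single-task estimators has ratio at most $(\kappa+1)^2/(4\kappa)$ in our model. Our results show that, over long sequences, regularization without old covariances improves on this baseline only logarithmically.

For stochastic gradient descent on identically distributed data, Ge et al. (2019) show that a known horizon allows a logarithmic loss. They also show that every schedule loses a factor of order $\kappa/\ln\kappa$ infinitely often, for their notion of condition number. With heterogeneous tasks, a polynomial loss persists even at a known horizon.

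## 2 Continual Linear Regression

**Data.** Task $t\in[T]$ has a fixed design $X_t\in\mathbb R^{n_t\times p}$ and labels
$$y_t=X_tw_*+\varepsilon_t,$$
where the $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$ are independent. Write $\Sigma_t=X_t^\top X_t/n_t$ for the covariance and $A_t=n_t\Sigma_t/\sigma^2$ for the information matrix. We take $A_t$ to be positive definite, so the least squares estimator $\bar w_t$ of task $t$ has law $\mathcal N(w_*,A_t^{-1})$. Put
$$\ell_t=\lambda_{\min}(A_t),\qquad N_t=\ell_1+\dots+\ell_t,\qquad N_0=0.$$

**Evaluation metric.** The error of an estimator is $\mathcal L(\hat w)=\mathbb E\|\hat w-w_*\|^2$.

**Oracle estimator.** Least squares on the pooled first $t$ tasks has error $\operatorname{tr}(A_1+\dots+A_t)^{-1}$. We study the ratio
$$\mathcal R_t=\frac{\mathcal L(\hat w_t)}{\operatorname{tr}(A_1+\dots+A_t)^{-1}}.$$

## 3 Learning Algorithms

We consider updates of the form
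$$\hat w_0=0,\qquad \hat w_t=\hat w_{t-1}+K_t(\bar w_t-\hat w_{t-1}).\tag{1}$$
GR minimizes $n_t^{-1}\|X_tw-y_t\|^2+\|w-\hat w_{t-1}\|_{H_t}^2$, which is (1) with $K_t=(\Sigma_t+H_t)^{-1}\Sigma_t$.

Suppose that the $A_t$ have common orthonormal eigenvectors $u_j$, with eigenvalues $a_{t,j}$. Theorem 4.2 of Zhao et al. (2024) gives weight matrices for which
$$\mathcal L(\hat w_t^{\rm GR})=\sum_j\frac1{(u_j^\top w_*)^{-2}+a_{1,j}+\dots+a_{t,j}}.\tag{2}$$
This is at most the oracle error. Our lower bounds on $\mathcal R_t$ therefore also bound the ratio to GR.

### 3.1 Regularization Without Old Covariances

We use two definitions of a learner that does not store curvature. They turn out to have the same price.

**Spectral learners (SP).** Here $K_t=k_t(A_t)$ for arbitrary real functions $k_t$, called filters. The filters are deterministic, but they may be tuned to the entire instance, including $w_*$. This class contains every GR estimator whose $H_t$ is a function of $\Sigma_t$. Two examples are:

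- CRR, with $H_t=\lambda_tI$ and $k_t(a)=a/(a+h_t)$, where $h_t=n_t\lambda_t/\sigma^2\ge0$.
- Early stopping (ES) with a scalar learning rate, where $k_t(a)=1-(1-\eta_ta)^{m_t}$.

**History-blind rules (HB).** Here $K_t$ is an arbitrary matrix. It may depend on $X_t,\dots,X_T$, on $\sigma$ and $\kappa$, and on the sorted eigenvalues of every $A_s$. It may not depend on $w_*$ or, in any other way, on earlier designs.

Fix a common eigenvector $u$, with eigenvalues $a_1,\dots,a_T$. The mean squared error of a spectral learner along $u$ satisfies
$$V_0=(u^\top w_*)^2,\qquad V_t=(1-k_t(a_t))^2V_{t-1}+\frac{k_t(a_t)^2}{a_t}\ \ge\ \frac{V_{t-1}}{1+a_tV_{t-1}}.\tag{3}$$
The oracle error along $u$ is $1/S_t$, where $S_t=a_1+\dots+a_t$. Hence a bound on $S_tV_t$ in every direction is a bound on $\mathcal R_t$.

### 3.2 Continual Ridge Regression in the Plane

Theorem 3.2 of Zhao et al. (2024) concerns $\Sigma_1=\operatorname{diag}(1,\epsilon)$ and $\Sigma_2=\operatorname{diag}(\epsilon,1)$. It asserts that the ratio of tuned CRR to GR is unbounded over $n_1,n_2,\epsilon$. Its proof takes $w_{*,1}^2=w_{*,2}^2=1$ and treats $\lambda_1,\lambda_2$ as separate hyperparameters. In that setting the ratio is in fact bounded.

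**Theorem 3.1.** *For these covariances, all $n_1,n_2$ and $\epsilon>0$, and $w_{*,1}^2=w_{*,2}^2>0$,*
$$\inf_{\lambda_1,\lambda_2}\mathcal L(\hat w_2^{\rm CRR})\le8\,\mathcal L(\hat w_2^{\rm GR}).$$

The step that fails in the published argument is the upper constraint on $\lambda_2$ from the second coordinate. It omits the error reduction that task 1 has already achieved in that coordinate. Other covariances do give a separation.

**Theorem 3.2.** *Over all instances with $p=T=2$ and commuting covariances of condition number at most $\kappa$,*
$$\tfrac18\kappa^{1/3}\le\sup\ \inf_{\lambda_1,\lambda_2}\mathcal R_2\le7\kappa^{1/3}.$$

## 4 Sharp Bounds on the Ratio to the Oracle

### 4.1 Assumptions

**Assumption 4.1 (Commuting covariances).** The matrices $\Sigma_1,\dots,\Sigma_T$ commute.

**Assumption 4.2 (Bounded heterogeneity).** Each $\Sigma_t$ has condition number at most $\kappa$.

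We call such instances *admissible*, and take $T\ge2$ and $\kappa\ge2$. The dimension, sample sizes and true parameter are unrestricted. For $\mathcal C\in\{\mathrm{SP},\mathrm{CRR},\mathrm{ES}\}$, define
$$\rho_T^{\mathcal C}(\kappa)=\sup_{\text{instances}}\ \inf_{\text{learners in }\mathcal C}\mathcal R_T,\qquad \rho_T^{\rm HB}(\kappa)=\inf_{\text{HB rules}}\ \sup_{\text{instances}}\mathcal R_T.$$
Set
$$L=\ln\kappa,\qquad\mu=\min\{T,L\},\qquad G=T\big(\kappa^{1/(2T)}-\kappa^{-1/(2T)}\big).$$
Since $G=T\kappa^{1/(2T)}(1-e^{-L/T})$, we have
$$(1-e^{-1})\,\mu\,\kappa^{1/(2T)}\le G\le\mu\,\kappa^{1/(2T)}.\tag{4}$$

### 4.2 Main Results

**Theorem 4.1 (Price of forgetting curvature).** *Let $\rho$ be either $\rho_T^{\rm SP}(\kappa)$ or $\rho_T^{\rm HB}(\kappa)$. There is a universal constant $C_0$ such that*
$$\frac{\kappa-1}{G(G+1)}\le\rho\le C_0\frac{\kappa}{G^2}.$$
*Thus $\rho\asymp\kappa^{1-1/T}/\min\{T,\ln\kappa\}^2$, uniformly in $T$ and $\kappa$. Moreover, $\rho=(1+o(1))\kappa/G^2$ as $\min\{T,\kappa\}\to\infty$.*

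In the hard instance, features fade at different times. Consider a direction that is weak in the current task. If it has always been weak, the learner needs the new data. If it was strong earlier, the new data mostly add noise to an accurate estimate. The current design does not distinguish these cases, and the conflict recurs at $T$ different scales.

**Corollary 4.2.** *As $\kappa\to\infty$, both $\sup_T\rho_T^{\rm SP}(\kappa)$ and $\sup_T\rho_T^{\rm HB}(\kappa)$ equal $(1+o(1))\kappa/\ln^2\kappa$.*

Restricting the filters to ridge costs one further logarithm.

**Theorem 4.3 (Sharp constant for CRR).** *As $\kappa\to\infty$,*
$$\sup_T\rho_T^{\rm CRR}(\kappa)=(1+o(1))\frac{\kappa}{4\ln\kappa}.$$
*For $T=\lceil\kappa^2\rceil$, there is an admissible instance with equal sample sizes on which every ridge schedule has*
$$\mathcal R_T\ge\frac{\kappa-\ln T}{4(\ln\kappa+6)}.$$

### 4.3 A Practical Algorithm

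The learners behind the preceding upper bounds aim only at the final task, whereas GR is accurate throughout. For a guarantee after every task, run CRR with
$$\lambda_t=\frac{\kappa^{1/T}}{n_t}\sum_{s<t}n_s\lambda_{\min}(\Sigma_s).\tag{5}$$
This schedule stores one running sum.

**Theorem 4.4 (Accuracy after every task).**

*(a) On every admissible instance, schedule (5) has $\max_{t\le T}\mathcal R_t\le\kappa^{1-1/T}$.*

*(b) On some admissible instance, every spectral learner has $\max_{t\le T}\mathcal R_t\ge\kappa^{1-1/T}/40$.*

The factor $\min\{T,\ln\kappa\}^2$ in Theorem 4.1 is therefore, up to constants, what a spectral learner gains by sacrificing intermediate tasks.

## 5 Early Stopping Versus Ridge Regularization

Zhao et al. (2024) prove that early stopping with a matrix learning rate is equivalent to GR, and note that the scalar versions may differ. The scalar versions have the same worst-case exponent, but they can be polynomially far apart on a given instance.

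**Theorem 5.1.**

*(a) We have $\rho_T^{\rm SP}\le\rho_T^{\rm ES}\le4\rho_T^{\rm CRR}$. For each fixed $T$, all three have order $\kappa^{1-1/T}$.*

*(b) For $p=T=2$ and commuting covariances, the infimum of $\mathcal R_2$ over ES is at most 6, whatever the condition numbers.*

Part (a) follows the single-task filter comparison of Ali et al. (2019). Part (b) shows that the planar lower bound in Theorem 3.2 comes from the shape of the ridge filter, since scalar tuning of another filter removes it.

## 6 Extensions

**Tuning with labels.** The main lower bound persists when the filters depend on the labels.

**Theorem 6.1.** *For all $T\ge2$, $\kappa\ge2$ and $\delta>0$, there is an admissible instance on which, with probability at least $1-\delta$,*
$$\inf_{k_1,\dots,k_T}\|\hat w_T-w_*\|^2\ge\frac{\kappa-1}{G(G+1)}\operatorname{tr}(A_1+\dots+A_T)^{-1}.$$

This covers cross-validated penalties. It also covers any method that moves within the span of full-batch gradients of the current task, such as conjugate gradients or momentum restarted at each task.

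**Prediction error.** Under the pooled prediction loss $\mathbb E\|\hat w_T-w_*\|_{A_1+\dots+A_T}^2$, the ratio to the oracle is the uniform average of $S_TV_T$ over directions. Under $\mathcal L$ it is the average with weights proportional to $1/S_T$. Replicating directions converts either weighting into the other, to any relative accuracy. Hence $\rho_T^{\rm SP}$, $\rho_T^{\rm CRR}$ and $\rho_T^{\rm ES}$ are the same for both losses.

## 7 Conclusion

The oracle rate of generalized $\ell_2$-regularization cannot be recovered by tuning, by changing the filter, or by looking at future designs. Without old covariances, the worst-case loss grows from order $\sqrt\kappa$ for two tasks to $\kappa/\ln^2\kappa$ for long sequences.

Our lower bounds concern updates of the form (1), and our upper bounds use commutativity. For CRR, we have found the order for fixed $T$ and the leading constant for unrestricted $T$. At intermediate $T$, our bounds for CRR differ by a factor of order at most $\min\{T,\ln\kappa\}^2$.

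# Appendix

## A Proofs for Section 3

We begin with a reduction for $p=T=2$. Suppose that the errors after task 1 are $1/\alpha_1$ and $1/\alpha_2$, and that $A_2=\operatorname{diag}(\beta_1,\beta_2)$. We compare the final error with the benchmark $\sum_j(\alpha_j+\beta_j)^{-1}$. Rescale so that $\min_j(\alpha_j+\beta_j)=2$. The benchmark is then at least $1/2$.

If both $\alpha_j\ge1$, letting $k_2\to0$ gives error at most 2. If both $\beta_j\ge1$, letting $k_2\to1$ does the same. In these cases the ratio is at most 4.

Otherwise, after possibly exchanging the coordinates,
$$\beta_1<1\le\alpha_1,\qquad\alpha_2<1\le\beta_2.\tag{6}$$
By (3), CRR with $h_2=h$ then has error at most
$$2+\frac{\beta_1}{(h+\beta_1)^2}+\frac{h^2}{\alpha_2\beta_2^2}.\tag{7}$$

**Proof of Theorem 3.1.** Take $h_1=w_{*,1}^{-2}$. Then $\alpha_j=a_{1,j}+h_1$, so the benchmark is exactly the GR error (2).

Exchanging coordinates preserves the family up to scaling each $A_t$, with $\epsilon$ replaced by $1/\epsilon$. In case (6) we may therefore assume $\beta_1=\epsilon\beta_2$ with $\epsilon<1$, and then $\alpha_2\ge\epsilon\alpha_1\ge\epsilon$. It follows that $\beta_1\le\alpha_2\beta_2^2$. With $h=\sqrt{\beta_1}$, expression (7) is at most 4, so the ratio is at most 8. ∎

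**Proof of Theorem 3.2.** For the upper bound take $h_1=0$, so that the benchmark is the oracle error. In case (6) we have $\alpha_2\ge1/\kappa$, and (7) is at most $2+1/(4h)+\kappa h^2$. Taking $h=\kappa^{-1/3}$ gives ratio at most $4+\frac52\kappa^{1/3}\le7\kappa^{1/3}$.

For the lower bound let $\delta=\kappa^{-1/3}$ and take
$$A_1=\operatorname{diag}(1,1/\kappa),\qquad A_2=\operatorname{diag}(\delta,1),\qquad w_*=(W,W).$$
The oracle error is at most 2. If $h_2\le\delta$, the first coordinate has error at least $1/(4\delta)$. If $h_2>\delta$, then by (3) the second has error at least $(\delta/2)^2/(\kappa^{-1}+W^{-2})$. The first bound equals $\kappa^{1/3}/4$, and the second tends to it as $W\to\infty$. ∎

## B Proofs for Section 4

The upper bounds use two lemmas.

**Lemma B.1.** *Let $h>0$ and $a,\theta,V,Z\ge0$, and put $V'=(h^2V+\theta a)/(h+a)^2$. Then*
$$V'(Z+a)\le\max\Big\{VZ,\ \frac{hV+\theta Z/h}2,\ \theta\Big\}.$$

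*Proof.* Let $q=h/(h+a)$. Expanding shows that the left side is the average of these three numbers with weights $q^2$, $2q(1-q)$ and $(1-q)^2$. ∎

**Lemma B.2.** *Let $\Lambda>0$, $b=3\Lambda$ and $z_t=b+\kappa N_t$. If $0\le c_t\le\kappa\ell_t$ and $C=\sum_{t\le T}c_t$, then*
$$\sum_{t=1}^T\Big(\frac1{z_{t-1}}-\frac1{z_t}\Big)\prod_{u=t}^T\Big(1+\frac{c_u}\Lambda\Big)^{-2}\le\frac1{\max\{C,b\}}.$$

*Proof.* Telescoping gives the bound $1/b$. Now let $C>0$, and define the nondecreasing function $\phi(x)=(1+(C-x)_+/\Lambda)^{-2}$.

Since $\sum_{u\ge t}c_u\ge(C-\kappa N_{t-1})_+$, the $t$th product is at most $\phi(\kappa N_{t-1})$. The sum is therefore at most
$$\int_0^\infty\frac{\phi(x)\,dx}{(x+b)^2}=\frac1{C+b}+\int_0^C\frac{\Lambda^2\,dx}{(\Lambda+C-x)^2(x+b)^2}.$$
For $u,v>0$ we have $(uv)^{-2}\le2(u^{-2}+v^{-2})/(u+v)^2$. Hence the last integral is at most
$$\frac{2\Lambda^2(\Lambda^{-1}+b^{-1})}{(C+b+\Lambda)^2}=\frac{8\Lambda/3}{(C+b+\Lambda)^2}\le\frac b{C(C+b)}.$$
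Adding $1/(C+b)$ gives $1/C$. ∎

### Proof of Theorem 4.1: lower bound

**The instances.** Let $m$ be a large integer, and set
$$s_t=\kappa^{t/T},\qquad\ell_t=\frac{s_t-s_{t-1}}{\kappa-1},\qquad M_t=\big\lceil m\sqrt{s_{t-1}s_t}\,\big\rceil,\qquad p=M_T.$$
Draw a uniform permutation $\pi$ of $[p]$. Let $J_t=\pi(\{1,\dots,M_t\})$, with $J_0=\emptyset$ and $M_0=0$.

Let $A_t$ be diagonal, with entry $\ell_t$ on $J_t$ and $\kappa\ell_t$ elsewhere. Take $\sigma=1$ and $X_t=A_t^{1/2}$. Independently, let the coordinates of $w_*$ be independent and uniform on $\{-m,m\}$. Every resulting instance is admissible, and the sorted eigenvalues do not depend on $\pi$.

**Oracle error.** We have $\sum_t\ell_t=1$ and $(s_t-s_{t-1})/\sqrt{s_{t-1}s_t}=G/T$. A coordinate in $J_t\setminus J_{t-1}$ has total information $1+(\kappa-1)N_{t-1}=s_{t-1}$. By summation by parts, the oracle error is
$$\sum_t\frac{M_t-M_{t-1}}{s_{t-1}}=\sum_tM_t\Big(\frac1{s_{t-1}}-\frac1{s_t}\Big)+\frac{M_T}{s_T}=(1+o(1))\,m\big(G+\kappa^{-1/(2T)}\big)\tag{8}$$
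as $m\to\infty$.

**Error of a history-blind rule.** Define
$$B_0=(I-K_T)\cdots(I-K_1),\qquad B_t=(I-K_T)\cdots(I-K_{t+1})K_t.$$
Then $\sum_{t=0}^TB_t=I$ and
$$\hat w_T-w_*=-B_0w_*+\sum_{t\ge1}B_t(\bar w_t-w_*).$$
Let $e_i$ denote the standard basis vectors. The error averaged over the instances is at least
$$E:=m^2\,\mathbb E\|B_0\|_F^2+\sum_{t\ge1}\frac1{\ell_t}\,\mathbb E\sum_{i\in J_t}\|B_te_i\|^2.$$

Let $j=\pi(1)$. For $t\ge1$, the matrix $B_t$ is a function of $J_t,\dots,J_T$. Conditionally on these sets, $j$ is uniform on $J_t$. Therefore
$$E\ge\mathbb E\Big[m^2\|B_0e_j\|^2+\sum_{t\ge1}\frac{M_t}{\ell_t}\|B_te_j\|^2\Big].$$
Since $\sum_{t\ge0}\|B_te_j\|\ge1$, the Cauchy–Schwarz inequality gives
$$E\ge\Big(\frac1{m^2}+\sum_t\frac{\ell_t}{M_t}\Big)^{-1}\ge\Big(\frac1{m^2}+\frac G{m(\kappa-1)}\Big)^{-1}.\tag{9}$$
As $m\to\infty$, the quotient of the right side of (9) by (8) tends to
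$$\frac{\kappa-1}{G\,(G+\kappa^{-1/(2T)})}>\frac{\kappa-1}{G(G+1)}.\tag{10}$$
The oracle error is the same on every instance of the family, so this proves the bound for HB.

**Spectral learners.** Any fixed sequence of filters defines a history-blind rule. By (3), its error does not depend on $\pi$ or on the signs of $w_*$. Thus its error is at least the right side of (9) on each instance of the family. Taking the infimum over filters proves the bound for SP. ∎

### Proof of Theorem 4.1: upper bound

We construct a learner that is both spectral and history-blind. It combines a fixed weighted average with a constant ridge penalty.

**The learner.** Put $\Lambda=\mu G^2N_{T-1}$ and $z_t=3\Lambda+\kappa N_t$. Define
$$F=\sum_{t<T}\frac{z_t-z_{t-1}}{\sqrt{z_{t-1}z_t}},\qquad\omega_t=\frac{z_t-z_{t-1}}{F\sqrt{z_{t-1}z_t}}\quad(t<T),\qquad\omega_T=0.$$
Let $\Omega_t=\sum_{s\le t}\omega_s$, so that $\Omega_0=0$ and $\Omega_T=1$. Use the filters
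$$k_t(a)=1-\frac{\Omega_{t-1}}{\Omega_t}\cdot\frac\Lambda{\Lambda+a}.$$
Since $k_1\equiv1$, the estimator is unbiased.

**Error in one direction.** Fix a direction and put $q_t=\Lambda/(\Lambda+a_t)$. The coefficient of $\bar w_t$ in $\hat w_T$ is
$$\omega_t\prod_{u\ge t}q_u+\Omega_t(1-q_t)\prod_{u>t}q_u.$$
The triangle inequality and $\Omega_t\le1$ give $\sqrt{V_T}\le\sqrt P+\sqrt{U_T}$, where
$$P=\sum_t\frac{\omega_t^2}{\ell_t}\prod_{u\ge t}q_u^2,\qquad U_0=0,\qquad U_t=\frac{\Lambda^2U_{t-1}+a_t}{(\Lambda+a_t)^2}.$$

For $t<T$ we have $\omega_t^2/\ell_t=\kappa F^{-2}(z_{t-1}^{-1}-z_t^{-1})$. Lemma B.2 with $c_t=a_t$ yields $S_TP\le\kappa/F^2$.

By induction $U_t\le1/(2\Lambda)$, and the last step of the recursion then gives $a_TU_T\le1$. Since $S_T\le\kappa N_{T-1}+a_T$, we obtain
$$\sqrt{S_TV_T}\le\frac{\sqrt\kappa}F+\Big(1+\frac\kappa{2\mu G^2}\Big)^{1/2}.\tag{11}$$

**Large $\mu$.** The $t$th term of $F$ equals $2\sinh(\frac12\ln(z_t/z_{t-1}))$. Let $\Delta=\ln(3\mu^3)$. By (4),
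$$\ln\frac{z_{T-1}}{z_0}\ge\ln\frac\kappa{3\mu G^2}\ge\Big(1-\frac1T\Big)L-\Delta.$$
Put $x=L/(2T)$ and $\delta=\Delta/(2(T-1))\le\Delta/T$. For large $\mu$ we have $0\le\delta\le x$. Convexity of $\sinh$ on $[0,\infty)$ and the inequality $\coth x\le1+1/x$ give
$$F\ge2(T-1)\sinh(x-\delta)\ge2(T-1)(1-\delta\coth x)\sinh x\ge\Big(1-\frac1T\Big)\Big(1-\frac{3\Delta}\mu\Big)G.$$
Also $\kappa/G^2\ge\sqrt\kappa/L^2\to\infty$ as $\mu\to\infty$. Thus (11) gives $\mathcal R_T\le(1+o(1))\kappa/G^2$, uniformly over instances. Since $G\ge L\to\infty$, this matches the lower bound.

**Bounded $\mu$.** If $\mu$ is below a universal constant, use schedule (5), which is also spectral and history-blind. Theorem 4.4(a), proved independently below, and (4) give $\mathcal R_T\le\kappa^{1-1/T}\le\mu^2\kappa/G^2$. ∎

### Proof of Corollary 4.2

We have $G\ge L$, and $G\to L$ as $T\to\infty$. The lower bound follows from Theorem 4.1.

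For the upper bound, fix $\eta>0$. Theorem 4.1 gives a $T_0$ such that the ratio is at most $(1+\eta)\kappa/L^2$ for all $T>T_0$ and all large $\kappa$. For $T\le T_0$, Theorem 4.4(a) bounds it by $\kappa^{1-1/T_0}=o(\kappa/L^2)$. ∎

### Proof of Theorem 4.3: lower bound

**The instance.** Let $T=\lceil\kappa^2\rceil$, $m=\lceil4\kappa\rceil$ and $p=T+m$. Take $\sigma=1$, $w_*=(1,\dots,1)$ and $X_t=A_t^{1/2}$, with $A_t$ diagonal as follows. Coordinate $s\in[T]$ has $a_t=1$ for $t\le s$ and $a_t=1/\kappa$ afterwards. The other $m$ coordinates always have $a_t=1/\kappa$.

The oracle error is
$$\sum_{s=1}^T\frac\kappa{T+(\kappa-1)s}+\frac{m\kappa}T\le\frac{\kappa L}{\kappa-1}+5\le L+6.$$

**Error of a schedule.** Fix $h_1,\dots,h_T$. Put $g_t=1/(1+\kappa h_t)$, $q_t=h_t/(1+h_t)$ and $\Omega_t=\prod_{u>t}(1-g_u)$.

A coordinate with $a_1=\dots=a_t=1$ has error $v_t$ at time $t$, where
$$v_0=1,\qquad v_t=q_t^2v_{t-1}+(1-q_t)^2.$$
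By induction and (3), we have $1/(t+1)\le v_t\le1$ and $v_t\ge v_{t-1}/2$.

Coordinate $s\in[T]$ has final error at least $\Omega_s^2v_s$. Each of the other $m$ coordinates has final error $\Omega_0^2+\kappa\sum_tg_t^2\Omega_t^2$. Hence
$$\mathcal L(\hat w_T)\ge m\Omega_0^2+\sum_t\Omega_t^2\,(v_t+m\kappa g_t^2).\tag{12}$$

**A one-step inequality.** We claim that
$$v_t+m\kappa g_t^2+\tfrac14\ln(v_t/v_{t-1})\ge\kappa g_t/2.\tag{13}$$

If $g_t\ge1/2$, then $m\kappa g_t^2\ge2\kappa^2g_t\ge\kappa g_t/2+3/4$. The logarithm is at least $-\ln2$, so (13) holds.

Otherwise $x=1/h_t$ lies in $(0,\kappa)$, with $q_t=1/(1+x)$ and $g_t=x/(\kappa+x)$. The recursion for $v_t$ gives
$$\ln\frac{v_t}{v_{t-1}}=2\ln q_t-\ln\Big(1-\frac{(1-q_t)^2}{v_t}\Big)\ge-2x+\frac{(1-q_t)^2}{v_t}.$$
Moreover,
$$v_t+\frac{(1-q_t)^2}{4v_t}\ge1-q_t\ge x-x^2,\qquad m\kappa g_t^2\ge4\kappa^2\Big(\frac x{2\kappa}\Big)^2=x^2.$$
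So the left side of (13) is at least $x/2\ge\kappa g_t/2$, which proves the claim.

**Summation.** We have $2g_t\Omega_t^2\ge\Omega_t^2-\Omega_{t-1}^2\ge0$. Summation by parts gives
$$\sum_t\Omega_t^2\ln\frac{v_t}{v_{t-1}}=\ln v_T+\sum_t(\Omega_t^2-\Omega_{t-1}^2)\ln\frac1{v_{t-1}}\le\ln T.$$
Substituting (13) into (12), we conclude that
$$\mathcal L(\hat w_T)\ge m\Omega_0^2+\frac\kappa4(1-\Omega_0^2)-\frac{\ln T}4\ge\frac{\kappa-\ln T}4.\qquad∎$$

### Proof of Theorem 4.3: upper bound

**The schedule.** Our schedule will have $h_1=0$, so $S_TV_T$ is unchanged when all $a_t$ and $h_t$ are scaled together. Assume therefore that $N_T=1$. Let $\kappa$ be large, and set
$$b=L^2,\qquad z_t=b+\kappa N_t,\qquad\xi_t=\sqrt L+\ln\frac{z_t}{z_0},\qquad D=\sqrt{\xi_T}-\sqrt{\xi_0}.$$
The number $D$ depends only on $\kappa$, and $D^2=(1+o(1))L$. Put $R=\kappa/(4D^2)$ and
$$\Omega_t=\frac{\sqrt{\xi_t}-\sqrt{\xi_0}}D,\qquad\omega_t=\Omega_t-\Omega_{t-1},\qquad h_t=\frac{\ell_t\Omega_{t-1}}{\omega_t},\qquad\bar h_t=h_t+\ell_t=\frac{\ell_t\Omega_t}{\omega_t}.$$

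**Three estimates.** Write $d=\xi_t-\xi_{t-1}$. Then
$$\omega_t=\frac d{D(\sqrt{\xi_t}+\sqrt{\xi_{t-1}})},\qquad\kappa\ell_t=z_{t-1}(e^d-1)\le z_td.$$
It follows that, for large $\kappa$,
$$\bar h_t\le\frac{2\xi_Tz_T}\kappa\le8L\le\frac b3.\tag{14}$$
Since $d^2\le(e^d-1)(1-e^{-d})$ and $\xi_{t-1}\ge\sqrt L$,
$$\frac{\omega_t^2}{\ell_t}\le\frac R{\sqrt L}\Big(\frac1{z_{t-1}}-\frac1{z_t}\Big).\tag{15}$$
Since $\sqrt{\xi_t/\xi_{t-1}}\le1+d/2$,
$$\frac{\Omega_t^2z_{t-1}}{2\bar h_t}=\frac{\kappa\,\Omega_t\omega_t}{2(e^d-1)}\le R\,\frac{d(1+d/2)}{e^d-1}\le R.\tag{16}$$

**Error in one direction.** Put $c_t=a_t-\ell_t$ and $q_t=\bar h_t/(\bar h_t+c_t)$. Then $k_t(a_t)=a_tq_t/\bar h_t$ and $1-k_t(a_t)=q_t\Omega_{t-1}/\Omega_t$. Unrolling (3) gives
$$V_T=\sum_t(\ell_t+c_t)\frac{\Omega_t^2}{\bar h_t^2}\prod_{u\ge t}q_u^2=P+Y_T,$$
where
$$P=\sum_t\frac{\omega_t^2}{\ell_t}\prod_{u\ge t}q_u^2,\qquad Y_0=0,\qquad Y_t=\frac{\bar h_t^2Y_{t-1}+\Omega_t^2c_t}{(\bar h_t+c_t)^2}.$$

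Let $C=\sum_tc_t$, so that $S_T=1+C\le2\max\{C,b\}$. By (14), (15) and Lemma B.2 with $\Lambda=b/3$, we have $S_TP\le2R/\sqrt L$.

Next let $Z_t=b+\sum_{s\le t}c_s\in[b,z_t]$ and $R'=R/(1-4/L)\ge1$. We show by induction that $Y_tZ_t\le R'$. The induction hypothesis, (14) and (16) give
$$\frac{\bar h_tY_{t-1}+\Omega_t^2Z_{t-1}/\bar h_t}2\le\frac{4R'}L+R=R'.$$
Lemma B.1 with $\theta=\Omega_t^2\le1$ completes the step.

Since $S_T\le Z_T$, we obtain
$$S_TV_T\le R'+\frac{2R}{\sqrt L}=(1+o(1))\frac\kappa{4L},$$
uniformly in $T$ and in the instance. ∎

### Proof of Theorem 4.4

**(a)** Let $r=\kappa^{1/T}$, so that (5) reads $h_t=rN_{t-1}$. Fix a direction. Since $V_1=1/a_1$, we have $N_1V_1\le1$ and $S_1V_1=1$.

For $t\ge2$, Lemma B.1 with $\theta=1$ and $Z=N_{t-1}$ gives inductively
$$N_tV_t\le(N_{t-1}+a_t)V_t\le\max\Big\{r^{t-2},\ \frac{r^{t-1}+1/r}2,\ 1\Big\}\le r^{t-1}.$$
Apply the lemma again, now with $Z=S_{t-1}\le\kappa N_{t-1}$:
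$$S_tV_t\le\max\Big\{S_{t-1}V_{t-1},\ \frac{r^{t-1}+\kappa/r}2,\ 1\Big\}.$$
Since $\kappa/r=r^{T-1}$, induction gives $S_tV_t\le r^{T-1}$ for all $t\le T$.

**(b)** Let $r=4\kappa^{1/T}$, $\ell_t=r^t$ and $w_*=(1,\dots,1)$. For a large integer $d$, use three groups of coordinates:

- $d$ coordinates with $a_t=\kappa\ell_t$ for odd $t$ and $a_t=\ell_t$ for even $t$;
- $d$ coordinates with the opposite pattern;
- $d_0=\lceil dr/\kappa\rceil$ coordinates with $a_t=\ell_t$ throughout.

For $t\ge2$, the oracle error is at most
$$\frac{d_0}{\ell_t}+\frac{d(1+r)}{\kappa\ell_t}\le\frac{9d_0}{4\ell_t}.$$

Suppose that $k_t(\ell_t)\ge1/2$ for some $t\ge2$. One of the first two groups then has error at least $d/(4\ell_t)$, so $\mathcal R_t\ge d/(9d_0)$. This tends to $\kappa^{1-1/T}/36$ as $d\to\infty$.

Otherwise $1-k_t(\ell_t)>1/2$ for all $t\ge2$. By (3), the third group has final error at least $d_04^{-(T-1)}/(1+r)$. Hence
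$$\mathcal R_T\ge\tfrac{16}{45}(r/4)^{T-1}=\tfrac{16}{45}\kappa^{1-1/T}.\qquad∎$$

## C Proof for Section 5

**Proof of Theorem 5.1.** (a) ES is spectral, which gives the first inequality.

For the second, fix a ridge schedule. If $h_t>0$, take $\eta_t=1/(m_th_t)$ and let $m_t\to\infty$. The filter tends to $1-e^{-a/h_t}$. If $h_t=0$, train to convergence. For $x\ge0$,
$$e^{-x}\le\frac1{1+x},\qquad1-e^{-x}\le\frac{2x}{1+x}.$$
By induction in (3), the limiting error in each direction is at most four times that of CRR. The statement for fixed $T$ follows from Theorems 4.1 and 4.4(a).

(b) Train task 1 to convergence and use the reduction of Appendix A. Only case (6) remains. Take one gradient step on task 2, with $\eta_2=1/\beta_2$. The error is at most
$$\frac1{\alpha_1}+\frac{\beta_1}{\beta_2^2}+\frac1{\beta_2}\le3,$$
while the oracle error is at least $1/2$. ∎

## D Proof for Section 6

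**Proof of Theorem 6.1.** Fix $\pi$ and the signs in the construction for the lower bound of Theorem 4.1. Let $m\to\infty$ with $T$ and $\kappa$ fixed. Each block $\mathcal I=J_t\setminus J_{t-1}$ has size tending to infinity, and every $A_s$ is scalar on it.

For any filters, the restriction of $\hat w_T-w_*$ to $\mathcal I$ has the form $\sum_{s=0}^T\gamma_s\zeta_s$. Here $\zeta_0$ is the restriction of the sign vector $w_*/m$. For $s\ge1$, the vector $\zeta_s$ is the restriction of $A_s^{1/2}(\bar w_s-w_*)$, so $\zeta_1,\dots,\zeta_T$ are independent standard Gaussians. Only the scalars $\gamma_s$ depend on the filters. For deterministic filters, the expected squared error on $\mathcal I$ is $|\mathcal I|\sum_s\gamma_s^2$.

By the law of large numbers, the Gram matrix of $\zeta_0,\dots,\zeta_T$, divided by $|\mathcal I|$, converges to the identity in probability. Fix $\eta>0$. With probability tending to one, its smallest eigenvalue is at least $1-\eta$ on all $T$ blocks.

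On this event, simultaneously for all filters, $\|\hat w_T-w_*\|^2$ is at least $1-\eta$ times the expected error of those filters held fixed. That expected error is at least the right side of (9). Since (10) is strict, taking $\eta$ small and $m$ large proves the theorem. ∎
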